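# Maximal Order of Parallel Methods with Approximation of the Inverse Operator

Claude

*Autonomous unpublished manuscript*

**Abstract:** Newton-type methods that approximate the inverse operator consist of evaluations and products only, which makes them attractive for parallel computers. We determine how fast such methods can converge to a simple root of an equation between two Banach spaces, under a Lipschitz condition on the derivative. In our model, arithmetic is exact, the number of processors is unrestricted, linear combinations are free, and each evaluation or product takes a fixed time. An operation that returns an operator is assumed to be no faster than its counterpart that returns a vector. We prove that the supremum of the convergence order per unit time is the least of four explicit algebraic numbers. We also find the maximal order when an operator can be inverted in the time of one operator product. If all operations take unit time, both answers equal the plastic number $1.3247\ldots$, and a new inverse-free method attains it on seven processors.

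**Keywords:** nonlinear equation; approximation of inverse operator; parallel iterative method; local convergence; maximal order

**MSC:** 65J15; 65H10; 65Y05; 65Y20

## 1. Introduction

Let $X$ and $Y$ be Banach spaces, let $D\subseteq X$ be open, and let $F:D\to Y$ be continuously Fréchet differentiable. A solution $p$ of

$$F(x)=0 \tag{1}$$

can be approximated by Newton's method

$$x_{k+1}=x_k-F'(x_k)^{-1}F(x_k). \tag{2}$$

Ulm [1] replaced the inversion by one step of the Schulz iteration [2]. With $E$ denoting the identity, his method is

$$A_{k+1}=(2E-A_kF'(x_k))A_k,\qquad x_{k+1}=x_k-A_{k+1}F(x_k). \tag{3}$$

It has order two, and its two branches run one after the other. They can run simultaneously in the method

$$A_{k+1}=(2E-A_kF'(x_k))A_k,\qquad x_{k+1}=x_k-A_kF(x_k), \tag{4}$$

whose order is $(1+\sqrt5)/2$ [3,4]. Rooze studied such synchronous approximation, and an asynchronous version, for parallel computers [5,6]. Argyros, Shakhno and Yarmola [7] proved local convergence of order three for

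$$\begin{aligned} y_k&=x_k-A_kF(x_k), & x_{k+1}&=y_k-A_kF(y_k),\\ B_k&=A_k(2E-F'(x_{k+1})A_k), & A_{k+1}&=B_k(2E-F'(x_{k+1})B_k).\end{aligned} \tag{5}$$

Their account of successive and parallel approximation suggests two questions. Since a higher order is paid for by a longer step, which inverse-free method is the fastest? And how much speed is lost by avoiding inverses?

The classical theory of maximal order counts evaluations and leaves the linear algebra free. See [8,9], the recent paper [10] on systems, and [11] for parallel scalar iterations. It therefore cannot separate methods with inverses from methods without them. The closest earlier work known to us is that of Bojańczyk [12], who found an optimal member of a class of asynchronous Newton methods. Here we optimize over all ways of combining the basic operations.

**The model.** A computation handles vectors of $X$ and $Y$ and bounded linear operators between these spaces. The two spaces are not identified with each other. At time $0$, a point $x_0$, an approximate inverse $A_0:Y\to X$, and the identity operators are available. Linear combinations take no time, and their coefficients may depend on the problem in any way. At each integer time, any finite number of the following operations may be started on available operands.

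| Operation | Duration |
|---|---|
| value $F(x)$, or directional derivative $F'(x)v$ | $\alpha$ |
| operator $F'(x)$ | $\beta$ |
| product of an operator and a vector | $\mu$ |
| product of two operators | $\nu$ |
| inversion of an operator, if permitted | $\iota$ |

The durations are positive integers, and throughout we assume

$$\alpha\le\beta,\qquad \mu\le\nu. \tag{6}$$

Our methods use directional derivatives only when $\alpha<\mu$.

We consider problems that satisfy the following condition.

**(A)** $F(p)=0$, and the bounded inverse $A_*=F'(p)^{-1}$ exists. For some $L>0$, the ball $U=\{x:\|x-p\|\le 1/(8L)\}$ lies in $D$, and
$$\|A_*(F'(x)-F'(p))\|\le L\|x-p\|,\qquad x\in U.$$

This holds, with $L$ large enough, at every simple root near which $F'$ is Lipschitz continuous.

At each time $t$, a method names an available approximation $x_t$. The method *has order $\lambda$ per unit time* if, for every problem satisfying (A) and all $x_0,A_0$ close enough to $p,A_*$, there are $K$ and $r<1$ such that $\|x_t-p\|\le Kr^{\lambda^t}$ for all $t$. Let $\lambda_{\rm free}$ be the supremum of these orders over methods without inversions, and $\lambda_{\rm inv}$ the supremum when inversions are permitted.

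**The result.** Put $\gamma=\min\{\alpha,\mu\}$ and

$$\begin{aligned}(a_1,b_1)&=(\alpha+\mu,\ \beta+2\mu), &(a_2,b_2)&=(\gamma+\mu,\ \beta+\nu+\mu),\\ (a_3,b_3)&=(\mu,\ \beta+2\nu+\mu), &(a_4,b_4)&=(\nu,\ \nu).\end{aligned}$$

Note that $a_i\le b_i$. Let $\lambda_i>1$ be the root of

$$\lambda^{-a_i}+\lambda^{-b_i}=1. \tag{7}$$

In particular, $\lambda_4=2^{1/\nu}$. We prove in Theorem 4 that

$$\lambda_{\rm free}=\min\{\lambda_1,\lambda_2,\lambda_3,\lambda_4\},\qquad \lambda_{\rm inv}=\min\{\lambda_1,\lambda_2\}\ \text{ if }\iota=\nu. \tag{8}$$

Suppose that $\mu=\nu\le\alpha$, so that all products take the same time and evaluations are no faster. Then both quantities in (8) equal $\lambda_1$. With $a=a_1$ and $b=b_1$, this order is attained by the method

$$\begin{aligned}x_t&=x_{t-\mu}-A_{t-2\mu}\big[F(x_{t-a})+F'(x_{t-b})(x_{t-\mu}-x_{t-a})\big],\\ A_t&=\big(2E-A_{t-2\mu}F'(x_{t-b})\big)A_{t-2\mu},\qquad t\ge b,\end{aligned} \tag{9}$$

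where $x_t=x_0$ and $A_t=A_0$ for $0\le t<b$. The bracket predicts the residual at the newest iterate, so the method does not wait for that residual to be evaluated.

Several ideas in the proofs come from other subjects. Regrouping an expression to shorten its parallel evaluation is classical [13], and our packing rule is of the kind used for alphabetic codes [14]. The bound $\lambda_4$ is a degree argument, as in [15]. The other bounds track the nonzero coordinates of the iterates, as is usual in optimization [16].

Sections 2 and 3 study the local convergence (LC) of the methods that attain or approach the orders in (8). Section 4 shows that no method is faster. Section 5 gives examples.

## 2. LC Study for the Method in Equation (9)

For $x\in X$ and $A:Y\to X$, write

$$e(x)=L\|x-p\|,\qquad \delta(A)=\|E-AF'(p)\|,$$

and abbreviate $e_t=e(x_t)$, $\delta_t=\delta(A_t)$. Let $x,x'\in U$ and $J=F'(x')$. Since $A=(AF'(p))A_*$, condition (A) and the integral form of the mean value theorem give

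$$\|A(J-F'(p))\|\le(1+\delta(A))\,e(x'), \tag{10}$$

$$L\,\|A[F(x)-J(x-p)]\|\le(1+\delta(A))\big(\tfrac12e(x)+e(x')\big)e(x). \tag{11}$$

**Theorem 1.** *Assume that:*

1. *The durations satisfy $\mu=\nu\le\alpha\le\beta$.*
2. *Condition (A) holds.*
3. *The initial approximations satisfy $r:=\max\{8e_0,\,3\delta_0\}<1$.*

*Then $x_t$ and $A_t$ in Equation (9) can be computed by time $t$, with seven operations started per unit time. Moreover, with $N_t=\lambda_1^{\,t-b}$,*

$$e_t\le\tfrac18\,r^{N_t},\qquad \delta_t\le\tfrac13\,r^{N_{t-b}},\qquad t\ge0. \tag{12}$$

**Proof.** Fix $t\ge b$. The operators $A=A_{t-2\mu}$ and $J=F'(x_{t-b})$ are available at time $t-2\mu$, and so is $x_{t-a}$. Hence

$$P=AJ,\qquad y=Jx_{t-a}-F(x_{t-a})$$

are available at time $t-\mu$. At time $t$ we obtain

$$x_t=x_{t-\mu}-Px_{t-\mu}+Ay,\qquad A_t=2A-PA.$$

This uses two evaluations, two operator products, and three operator–vector products.

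Put $z=\lambda_1^{-\mu}$. Since $a\ge2\mu$ and $b\ge3\mu$, Equation (7) gives $z^2+z^3\ge1$ and $\lambda_1^{-b}\ge1-z^2$. Therefore $2z^2\ge1$ and
$$z^2\lambda_1^{-b}\ge(z^2+z^3)(1-z)\ge1-z.$$
In terms of $N_t$, we have

$$N_{t-a}+N_{t-b}=N_t,\qquad N_{t-\mu}+N_{t-b-2\mu}\ge N_t,\qquad 2N_{t-b-2\mu}\ge N_{t-b}. \tag{13}$$

We prove (12) by induction. It holds for $t<b$, because the exponents are then less than one. Let $t\ge b$ and suppose that it holds at all earlier times. In particular, the earlier iterates lie in $U$. Equation (9) gives

$$x_t-p=(E-AJ)(x_{t-\mu}-p)-A[F(x_{t-a})-J(x_{t-a}-p)].$$

By (10), (11) and (13),

$$e_t\le\big(\delta(A)+\tfrac43e_{t-b}\big)e_{t-\mu}+\tfrac43\big(\tfrac12e_{t-a}+e_{t-b}\big)e_{t-a}\le\big(\tfrac12+\tfrac14\big)\tfrac18\,r^{N_t}. \tag{14}$$

Next,

$$E-A_tF'(p)=(E-AF'(p))^2+A(J-F'(p))AF'(p),$$

so that

$$\delta_t\le\tfrac19\,r^{2N_{t-b-2\mu}}+\tfrac{16}{9}\cdot\tfrac18\,r^{N_{t-b}}\le\tfrac13\,r^{N_{t-b}}.$$

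This proves (12). $\square$

The same estimate gives a method for the case where inversions are permitted.

**Proposition 1.** *Suppose that (6) holds and $\iota=\nu$. Then the method*

$$x_t=x_{t-a_2}-F'(x_{t-b_2})^{-1}\big[F(x_{t-a_1})+F'(x_{t-b_1})(x_{t-a_2}-x_{t-a_1})\big],\qquad t\ge b_2, \tag{15}$$

*with $x_t=x_0$ for $t<b_2$, has order $\lambda=\min\{\lambda_1,\lambda_2\}$ per unit time.*

**Proof.** If $\alpha\le\mu$, then $a_1=a_2$ and the second term in the bracket vanishes. Otherwise, both factors of that term are available at time $t-2\mu$. In either case the bracket and the inverse are available at time $t-\mu$, so $x_t$ is available at time $t$.

Let $r=8e_0<1$ and $N_t=\lambda^{t-b_2}$. We show by induction that $e_t\le\frac18r^{N_t}$. This is clear for $t<b_2$. For $t\ge b_2$, the Banach lemma shows that $A=F'(x_{t-b_2})^{-1}$ exists and that $\delta(A)\le\frac17r^{N_{t-b_2}}$. We have $b_1\le b_2$, and $N_{t-a_i}+N_{t-b_i}\ge N_t$ for $i=1,2$. Hence (14) holds with $e_{t-a_2}$ in place of $e_{t-\mu}$. $\square$

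## 3. LC Study for Arbitrary Durations

When operator products are slow, the two consecutive products of a Schulz step may take too long. We then expand the inverse in the increments of the derivative and schedule each term separately. Recent increments arrive too late to take part in many operator products, but they are also small. The proof shows that these two effects balance.

**Theorem 2.** *Assume that:*

1. *The durations satisfy (6).*
2. *The number $\lambda$ satisfies $1<\lambda<\min\{\lambda_1,\lambda_2,\lambda_3,\lambda_4\}$.*

*Then there is a method without inversions that has order $\lambda$ per unit time. It is a fixed recurrence with finite memory and constant coefficients, and it starts a bounded number of operations per unit time.*

**Proof.** Put $z=\lambda^{-\mu}$ and $g=1-\lambda^{-a_2}$. The second assumption gives, for some $\kappa>0$,

$$\lambda^{-a_1}+\lambda^{-b_1}\ge1,\qquad \lambda^{-b_2}\ge g,\qquad \lambda^{-b_3}=(1+\kappa)(1-z),\qquad \lambda^\nu<2. \tag{16}$$

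Since $g\le\lambda^{-b_2}\le\lambda^{-a_2}=1-g$, we have $g\le\frac12$. Choose positive integers $I$ and $m$ such that

$$(1+\kappa/2)(1-z^I)\ge1,\qquad 2^m\ge\lambda^h,\quad\text{where }h=(m+1)\nu.$$

A large integer $H\ge(I+2)\mu+\nu$ will be chosen in Step 4. Set $t_1=H+h+\beta$, and put $x_t=x_0$, $A_t=A_0$ for $t<t_1$. Write $J_s=F'(x_{s-\beta})$. This operator is available at time $s$. From now on, fix $t\ge t_1$.

*Step 1. The approximate inverse.* Define

$$R=E-A_{t-h}J_{t-h},\qquad A_t=(E+R^{2^{m-1}})\cdots(E+R^2)(E+R)A_{t-h}. \tag{17}$$

The squarings and the partial products can be computed side by side, so $A_t$ is available at time $t$. It satisfies $E-A_tJ_{t-h}=R^{2^m}$.

*Step 2. Letters and weights.* Put $s_0=t-H$ and $A=A_{s_0}$. Define the *letters*

$$Z_{s_0}=E\cdot\Delta_{s_0},\quad \Delta_{s_0}=E-AJ_{s_0};\qquad Z_s=A\cdot\Delta_s,\quad\Delta_s=J_{s-1}-J_s\quad(s>s_0).$$

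Each letter is regarded as a product of the two *factors* shown. The letters telescope:

$$Z_{s_0}+\dots+Z_s=E-AJ_s. \tag{18}$$

We call $A$, $E$ and $\Delta_{s_0}$ *early factors* and assign them the ready time $s_0+\nu$. For $s>s_0$, the ready time of $\Delta_s$ is $s$. Every factor is available by its ready time.

The *weight* of $Z_s$ is $\omega_s=\lambda^{s-1-\beta-t}$ for $s>s_0$. The weight of $Z_{s_0}$ is $\underline\omega=\lambda^{-H-h-\beta}$, which is the smallest weight. A *word* $w$ is a finite sequence of letters, identified with their product. Its weight $\omega(w)$ is the sum of their weights.

*Step 3. Scheduling a product.* Put $T_i=t-i\mu$. A factor with ready time $s\le T_i$ has *size*

$$\sigma_i=2^{-\lfloor(T_i-s)/\nu\rfloor}$$

in block $i$. We divide a sequence of factors into blocks $1,2,\dots$, reading from left to right. Each block is a copy of $[0,1]$. A factor takes the leftmost dyadic interval of its size that lies to the right of those already taken. If no such interval remains, the factor opens the next block.

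The product of the factors in a dyadic interval of length $2^{-k}$ of block $i$ can be computed by time $T_i-k\nu$. This follows by combining the two halves of each interval, starting from the intervals occupied by single factors. So the product of block $i$ is available at time $T_i$. Consequently, a product that occupies $i$ blocks can be applied, block by block, to a vector available at time $T_i$, and the result is available at time $t$.

We also need to compare sizes with weights. Put $\zeta_i=(1-z)z^{i-1}$. If $s>s_0$ and $\Delta_s$ has size $\sigma_i=2^{-k}$, then $s-1\ge T_i-(k+1)\nu$. Therefore

$$\omega_s\ge z^{i-1}\lambda^{-b_2-k\nu}=z^{i-1}\lambda^{-b_3-(k-1)\nu}.$$

By (16),

$$\omega_s\ge g\,z^{i-1}\quad\text{if }\sigma_i=1,\qquad\qquad \omega_s\ge2(1+\kappa)\sigma_i\zeta_i\quad\text{if }\sigma_i\le\tfrac12. \tag{19}$$

*Step 4. A finite tree of words.* The root of the tree is the empty word, which is an inner node. For an inner node $w$, let $j=j(w)$ be the number of blocks occupied by $wA$. The children of $w$ are the words

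$$v=wZ_s,\qquad s_0\le s\le T_{j+1}.$$

The last factor $\Delta_s$ of $v$ either lies in block $j$ or opens block $j+1$. Call $v$ *late* if $\Delta_s$ opens block $j+1$ and has size one there. Put $\tau(v)=T_j-\gamma$ if $v$ is late. Otherwise put $\tau(v)=T_i$, where $i$ is the block containing $\Delta_s$. The child $v$ is a leaf if it is late or if

$$\omega(v)+\lambda^{\tau(v)-t}\ge1. \tag{20}$$

All other children are inner nodes. An inner node has weight less than one, and hence fewer than $1/\underline\omega$ letters. Thus the tree is finite.

Let $\eta$ be the size of an early factor in block $I+2$, and put $\varepsilon=6\eta/\underline\omega$. As $H\to\infty$, we have $\varepsilon=O(2^{-H/\nu}\lambda^H)\to0$ by (16). Fix $H$ so that

$$(1+\kappa)\varepsilon\le\kappa(1-z)/4. \tag{21}$$

In particular $\eta<1$, so a late word does not end in an early factor.

We claim that every leaf satisfies (20), and that every inner node satisfies

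$$j(w)\le I,\qquad \omega(w)\ge1-z^{j(w)-1}. \tag{22}$$

We argue by induction on the length of $w$. If $w$ is the root, or if its parent satisfies (22), then $wA$ occupies $j\le I+2$ blocks. So the packing is defined, and all its early factors have size at most $\eta$. Let $q$ be the right endpoint of the occupied part of block $j$.

Consider block $i$. Let $f_i$ be the size of its first factor, and $S_i$ the total size of its other factors. For $i<j$, let $f_i'$ be the size, measured in block $i$, of the factor that opens block $i+1$. Each factor after the first advances the right endpoint by less than twice its size. A factor of size $\sigma$ fails to fit only if that endpoint exceeds $1-\sigma$. Hence

$$1<f_i+2S_i+f_i'\quad(i<j),\qquad q\le f_j+2S_j.$$

Multiply the inequality for block $i$ by $\zeta_i$ and add. The left sides sum to

$$\varphi=1-z^{j-1}+q\zeta_j.$$

On the right, a factor that lies in block $i$ and is not its first contributes $2\sigma_i\zeta_i$. A factor that opens block $i+1$ contributes $\sigma_i\zeta_i+\sigma_{i+1}\zeta_{i+1}$. The first factor of block $1$ is early.

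There are at most $3/\underline\omega$ early factors, and each contributes at most $2\eta$. Every other factor $\Delta_s$ has size at most $\frac12$ in its own block, because neither $w$ nor any ancestor of $w$ is late. Its size in the preceding block is no larger. By (19), it contributes at most $\omega_s/(1+\kappa)$; for a factor that opens a block, we average the two instances of (19). Thus $\varphi\le\omega(w)/(1+\kappa)+\varepsilon$, and (21) gives

$$\omega(w)\ge(1+\kappa/2)\varphi\qquad\text{whenever }\varphi\ge(1-z)/2. \tag{23}$$

If $j=1$, then (22) is trivial. If $j\ge2$, then (23) applies and gives
$$1>\omega(w)\ge(1+\kappa/2)(1-z^{j-1}).$$
By the choice of $I$, this proves (22).

It remains to check (20) for a late child $v=wZ_s$. Here $\Delta_s$ has size $\sigma_{j+1}=1$. Since $\mu\le\nu$, its size $\sigma_j$ is $1$ or $\frac12$.

If $\sigma_j=1$, then (19) and (22) give $\omega(v)\ge1-z^{j-1}+gz^{j-1}$.

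If $\sigma_j=\frac12$, then $q>\frac12$, because $\Delta_s$ did not fit in block $j$. Using (23), then (19) in block $j+1$, and $g\le\frac12$, we get

$$\omega(v)\ge1-z^{j-1}+\tfrac12(1-z)z^{j-1}+gz^j\ge1-z^{j-1}+gz^{j-1}.$$

In both cases $\omega(v)\ge1-z^{j-1}\lambda^{-a_2}=1-\lambda^{\tau(v)-t}$. The claim is proved.

*Step 5. The iterate.* For $1\le j\le I$, put

$$y_j=J_{T_{j+1}}x_{T_j-\alpha}-F(x_{T_j-\alpha}),$$

and define

$$x_t=\sum_{w\text{ inner}}wA\,y_{j(w)}+\sum_{v\text{ leaf}}v\,x_{\tau(v)}. \tag{24}$$

The vector $y_j$ is available at time $T_j$. Its first term is computed as an operator–vector product if $\alpha\ge\mu$, and as a directional derivative otherwise. For a late leaf $v=wA\Delta_s$ with $j=j(w)$, the vector $\Delta_sx_{T_j-\gamma}$ is likewise available at time $T_j$, by one product or two directional derivatives. By Step 3, every term of (24) is therefore available at time $t$.

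The tree depends only on the differences $s-t$. So (17) and (24) form a fixed recurrence of the kind stated.

*Step 6. Convergence.* Put

$$d_j=J_{T_{j+1}}p-y_j=F(x_{T_j-\alpha})-J_{T_{j+1}}(x_{T_j-\alpha}-p).$$

By (18), every inner node $w$, with $j=j(w)$, satisfies

$$wp=wA(y_j+d_j)+\sum_{s=s_0}^{T_{j+1}}wZ_s\,p.$$

Expanding from the root and subtracting from (24), we obtain

$$x_t-p=-\sum_{w\text{ inner}}wA\,d_{j(w)}+\sum_{v\text{ leaf}}v\,(x_{\tau(v)}-p). \tag{25}$$

Let $W$ be the number of nodes, $c=1/(25W)$, and $N_t=\lambda^{t-t_1}$. Suppose that (A) holds and that $r=\max\{e_0/c,\ \delta_0/(3c)\}<1$. We prove by induction that

$$e_t\le c\,r^{N_t},\qquad \delta_t\le3c\,r^{N_{t-h-\beta}}. \tag{26}$$

This is clear for $t<t_1$. For $t\ge t_1$, the induction hypothesis and (10) show that a letter of weight $\omega$ has norm at most $5c\,r^{\omega N_t}$. By (11) and the first inequality in (16),

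$$L\|Ad_j\|\le3c^2\,r^{N_{T_j-\alpha}+N_{T_{j+1}-\beta}}\le3c^2\,r^{z^{j-1}N_t}.$$

Now (20) and (22) bound the norm of each term of (25), multiplied by $L$, by $5c^2r^{N_t}$. Hence $e_t\le5Wc^2r^{N_t}\le c\,r^{N_t}$.

Finally, the operator $R$ in (17) has norm at most $5c\,r^{N_{t-2h-\beta}}$. We have
$$E-A_tF'(p)=R^{2^m}+A_t(J_{t-h}-F'(p)).$$
Since $2^m\ge\lambda^h$, estimate (10) gives

$$\delta_t\le\big(25c^2+(1+\delta_t)c\big)\,r^{N_{t-h-\beta}}.$$

Therefore $(1-c)\delta_t\le2c\,r^{N_{t-h-\beta}}$, and (26) follows. $\square$

## 4. The Maximal Order

The next result applies to every computation in the model. It assumes neither stationarity nor a bound on memory.

**Theorem 3.** *Assume that:*

1. *The durations satisfy (6), and $i\in\{1,2,3,4\}$.*
2. *If inversions are permitted, then either $i\le2$ and $\iota\ge\nu$, or $i=3$ and $\iota\ge2\nu$.*

*Then there is a polynomial map $F$ of degree at most two between two copies of $\ell^2$, satisfying (A), with the following property. Arbitrarily close to $(p,A_*)$ there are initial approximations $(x_0,A_0)$, and for each of them a constant $K$, such that every vector $x\in X$ available at time $t$ satisfies*

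$$\|x-p\|\ge\exp(-K\lambda_i^{\,t}). \tag{27}$$

**Proof.** Coordinates are indexed by $k\ge0$. Let $\deg v$ be the largest index of a nonzero coordinate of $v$, with $\deg0=0$.

*The case $i=4$.* Let $S$ be the right shift, and put
$$F(x)=(E-S/2)x-(1,0,0,\dots).$$
The solution has coordinates $p_k=2^{-k}$. For large $k_0$, let $x_0$ be its truncation after index $k_0$, and let $A_0=\sum_{k\le k_0}(S/2)^k$.

Every operator available at time $t$ is a polynomial in $S$ of degree at most $k_02^{t/\nu}$. So an operation on vectors started at time $t$ raises $\deg$ by at most this number, and it lasts at least one unit of time. Hence a vector available at time $t$ has
$$\deg x\le k_0+k_0\sum_{s=0}^{t-1}2^{s/\nu}=O(\lambda_4^{\,t}).$$
Since $\|x-p\|\ge2^{-\deg x-1}$, this proves (27).

*The cases $i\le3$.* Put $a=a_i$, $b=b_i$, and $p_k=4^{-\lambda_i^k}$. For $x=(\xi_k)$, define

$$F(x)_k=\begin{cases}\xi_k-p_k,&k<b,\\ \xi_k-\xi_{k-a}\,\xi_{k-b},&k\ge b.\end{cases} \tag{28}$$

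By (7), $F(p)=0$. The matrix of $F'(p)$ differs from the identity matrix by at most $\frac12$ in norm, and $F'$ is Lipschitz continuous. So (A) holds.

Let $x_0$ be the truncation of $p$ after index $k_0$, and let $A_0=F'(x_0)^{-1}$. These tend to $p$ and $A_*$ as $k_0\to\infty$. We shift the clock so that the computation starts at time $t_0=k_0+b$. This affects only the constant $K$.

Say that an operator $M$ has *height at most $n$* if its rows with index greater than $n$ have no nonzero entries off the diagonal. Linear combinations, products and inverses preserve this property, and it implies $\deg Mv\le\max\{\deg v,n\}$. By (28), the height of $F'(x)$ is at most $\deg x+b$, and

$$\deg F(x)\le\max\{b,\ \deg x+a\},\qquad \deg F'(x)v\le\max\{\deg x,\deg v\}+a. \tag{29}$$

In particular, $A_0$ has height at most $t_0$.

We prove by induction on time that the objects available at time $t$ satisfy

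$$\deg x\le t\ \ (x\in X),\qquad \deg y\le t+\mu\ \ (y\in Y),\qquad \operatorname{height}M\le t+b-\beta. \tag{30}$$

These bounds hold at time $t_0$ and are preserved by linear combinations. The bound on heights follows from the first bound at earlier times. Since $a\le\alpha+\mu$, estimate (29) shows that values of $F$ and directional derivatives satisfy the second bound.

It remains to consider a product $Mv$ started at time $t$. We must show that

$$\deg Mv\le t+\mu\ \text{ if }Mv\in X,\qquad \deg Mv\le t+2\mu\ \text{ if }Mv\in Y. \tag{31}$$

Expand $M$ as a linear combination of products whose factors are $A_0$, computed inverses, and computed derivatives. In a product with at least two factors, each factor was available by time $t-\nu$. A factor that is neither first nor last has passed through at least two operator products, so it was available by time $t-2\nu$. It suffices to prove (31) for each product in the expansion.

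Call a factor *harmless* if its height is at most $t+\mu$. Such a factor preserves the bound $\deg\le t+\mu$, which $v$ satisfies. We have $b-\beta\le\nu+\mu$ for $i\le2$, and $b-\beta=2\nu+\mu$ for $i=3$. By (30) and the second assumption, every computed inverse is harmless. So are $A_0$ and every factor that is neither first nor last.

Let $i\le2$. Then all factors are harmless unless the product is a single derivative $F'(x)$. In that case $v\in X$ and the result lies in $Y$. For $i=1$, the derivative has height at most $t+b-\beta=t+2\mu$. For $i=2$, estimate (29) gives $\deg F'(x)v\le t+a\le t+2\mu$. So (31) holds.

Let $i=3$, so that $a=\mu$. Apply the factors from right to left. If the rightmost factor is a derivative, then $v\in X$, and (29) bounds the degree of its image by $t+\mu$. After this, the bound $t+\mu$ can be exceeded only by a derivative in the leftmost position. In that case the result lies in $Y$ and has degree at most $t+2\mu$, again by (29). So (31) holds here too.

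This proves (30). Every $x\in X$ available at time $t$ therefore satisfies $\|x-p\|\ge p_{t+1}$, which is (27). $\square$

**Remark 1.** For a quadratic map, the integral divided difference at $x,y$ equals $F'((x+y)/2)$. Second derivatives applied to one or two vectors are linear combinations of values of $F'$ or of $F$, respectively. So Theorem 3 remains true if these operations are added, with duration at least $\beta$ for an operator and at least $\alpha$ for a vector.

We can now state the main result.

**Theorem 4.** *Assume that the durations satisfy (6). Then:*

1. *$\lambda_{\rm free}=\min\{\lambda_1,\lambda_2,\lambda_3,\lambda_4\}$.*
2. *If $\iota=\nu$, then $\lambda_{\rm inv}=\min\{\lambda_1,\lambda_2\}$, and the method in Equation (15) attains this order.*
3. *If $\mu=\nu\le\alpha$ and $\iota\ge\nu$, then $\lambda_{\rm inv}=\lambda_{\rm free}=\lambda_1$, and the method in Equation (9) attains this order.*
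4. *If $\iota\ge2\nu$ and $\lambda_{\rm free}<2^{1/\nu}$, then $\lambda_{\rm inv}=\lambda_{\rm free}$.*

**Proof.** Estimate (27) excludes every order greater than $\lambda_i$. Together with Theorem 2, Proposition 1 and Theorem 1, respectively, this gives the first three statements. In the fourth, the first statement gives $\lambda_{\rm free}=\min\{\lambda_1,\lambda_2,\lambda_3\}$. By Theorem 3, this number also bounds $\lambda_{\rm inv}$. $\square$

Let $\rho=1.3247\ldots$ be the plastic number, that is, the real root of $\rho^3=\rho+1$. The quantity $\lambda_{\rm inv}^\nu$ is the largest factor by which the number of correct digits can grow, asymptotically, during one operator product. It gives a simple test of whether inverses are needed.

**Corollary 1.** *Suppose that (6) holds, $\alpha\ge\mu$, and $\iota=\nu$. If $\lambda_{\rm inv}^\nu\le\rho^2=1.7548\ldots$, then $\lambda_{\rm free}=\lambda_{\rm inv}$. If $\lambda_{\rm inv}^\nu>2$, then $\lambda_{\rm free}<\lambda_{\rm inv}$.*

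**Proof.** The second statement follows from $\lambda_4^\nu=2$. For the first, put $\lambda=\lambda_{\rm inv}$ and $z=\lambda^{-\mu}$. From $\lambda\le\lambda_1$ we get $z^2+z^3\ge1$, so
$$1+z\ge1+1/\rho=\rho^2\ge\lambda^\nu.$$
From $\lambda\le\lambda_2$ we get $\lambda^{-b_2}\ge1-z^2$. Hence $\lambda^{-b_3}=\lambda^{-\nu}\lambda^{-b_2}\ge1-z$, which means that $\lambda\le\lambda_3$. Finally, $\lambda<\lambda_4$ because $\rho^2<2$. $\square$

## 5. Examples

The numbers below are obtained from the formulas and schedules described here. They are not machine timings.

**Example 1.** *Equal durations.* Let every operation take one unit of time. Then $\lambda_{\rm free}=\lambda_{\rm inv}=\rho$, and Equation (9) becomes

$$\begin{aligned}x_t&=x_{t-1}-A_{t-2}\big[F(x_{t-2})+F'(x_{t-3})(x_{t-1}-x_{t-2})\big],\\ A_t&=\big(2E-A_{t-2}F'(x_{t-3})\big)A_{t-2}.\end{aligned}$$

Table 1 compares this method with the earlier ones. To shorten their steps, we put $R=E-AF'(x)$, where $A$ is the previous approximate inverse. The correction in (3) is then evaluated as $(E+R)(AF(x))$, and the first correction in (5) as $(E+R^2)\big((E+R)(AF(x))\big)$.

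**Table 1.** Orders when every operation takes unit time.

| Method | Order per step | Time per step | Order per unit time |
|---|---|---|---|
| Equation (2) | 2 | 3 | 1.260 |
| Equation (3) | 2 | 3 | 1.260 |
| Equation (4) | 1.618 | 2 | 1.272 |
| Equation (5) | 3 | 6 | 1.201 |
| Equation (9) | 1.325 | 1 | **1.325** |

**Example 2.** *The four regimes.* Table 2 shows that each $\lambda_i$ can be the strict minimum. So no term can be dropped from the formula for $\lambda_{\rm free}$.

**Table 2.** Roots of Equation (7), with $\lambda_{\rm free}$ in bold.

| $(\alpha,\beta,\mu,\nu)$ | $\lambda_1$ | $\lambda_2$ | $\lambda_3$ | $\lambda_4$ | $\lambda_{\rm inv}$ for $\iota=\nu$ |
|---|---|---|---|---|---|
| (2, 2, 1, 1) | **1.221** | 1.272 | 1.325 | 2 | 1.221 |
| (1, 1, 1, 2) | 1.325 | **1.272** | 1.285 | 1.414 | 1.272 |
| (1, 1, 1, 3) | 1.325 | 1.237 | **1.232** | 1.260 | 1.237 |
| (1, 1, 1, 4) | 1.325 | 1.211 | 1.197 | **1.189** | 1.211 |

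**Example 3.** *Slow operator products.* Fix $\alpha,\beta,\mu$, and let $\iota=\nu\to\infty$. Equation (7) gives $\nu\ln\lambda_2\sim\ln\nu$ and $\nu\ln\lambda_3\sim\frac12\ln\nu$. Hence $\lambda_{\rm free}=2^{1/\nu}$ for large $\nu$, and

$$\frac{\ln\lambda_{\rm inv}}{\ln\lambda_{\rm free}}\sim\log_2\nu.$$

This ratio is the asymptotic factor by which avoiding inverses lengthens the time needed to reach high accuracy.

## 6. Conclusions

In the model of Section 1 and under condition (6), the supremum of the order per unit time of inverse-free methods is $\min\{\lambda_1,\lambda_2,\lambda_3,\lambda_4\}$. If $\mu=\nu\le\alpha$, the short recurrence (9) attains it, and inversions that take at least as long as a product give no gain. If an inversion takes at least as long as two operator products, it can help only when $\lambda_{\rm free}$ equals the doubling limit $2^{1/\nu}$.

We have not decided whether the supremum is attained for all durations, and the number of processors in Theorem 2 may grow as the order approaches it. We have also not determined $\lambda_{\rm inv}$ for every $\iota$. The results concern the worst case over Banach spaces. They do not cover rounding errors, communication costs, or algorithms that exploit the coordinates of a system of fixed dimension.

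## References

1. Ulm, S. On iterative methods with successive approximation of the inverse operator. *Izv. Akad. Nauk Est. SSR Fiz. Mat.* **1967**, *16*, 403–411. (In Russian)
2. Schulz, G. Iterative Berechnung der reziproken Matrix. *Z. Angew. Math. Mech.* **1933**, *13*, 57–59.
3. Moser, J. *Stable and Random Motions in Dynamical Systems*; Princeton University Press: Princeton, NJ, USA, 1973.
4. Hald, O.H. On a Newton–Moser type method. *Numer. Math.* **1975**, *23*, 411–426.
5. Rooze, A.F. An iterative method for solving nonlinear equations using parallel inverse operator approximation. *Izv. Akad. Nauk Est. SSR Fiz. Mat.* **1982**, *31*, 32–37. (In Russian)
6. Rooze, A.F. An asynchronous iteration method of solving non-linear equations using parallel approximation of an inverse operator. *USSR Comput. Math. Math. Phys.* **1986**, *26*, 188–191.
7. Argyros, I.K.; Shakhno, S.; Yarmola, H. Method of third-order convergence with approximation of inverse operator for large scale systems. *Symmetry* **2020**, *12*, 978.
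8. Kung, H.T.; Traub, J.F. Optimal order of one-point and multipoint iteration. *J. ACM* **1974**, *21*, 643–651.
9. Woźniakowski, H. Maximal stationary iterative methods for the solution of operator equations. *SIAM J. Numer. Anal.* **1974**, *11*, 934–949.
10. Castro Marín, R.A. Proof of the Cordero–Torregrosa conjecture for methods with arbitrary rules and its refinement under paired function and Jacobian evaluations. *arXiv* **2026**, arXiv:2611.08801.
11. Winograd, S. Parallel iteration methods. In *Complexity of Computer Computations*; Plenum: New York, NY, USA, 1972; pp. 53–60.
12. Bojańczyk, A. Optimal asynchronous Newton method for the solution of nonlinear equations. *J. ACM* **1984**, *31*, 792–803.
13. Brent, R.P. The parallel evaluation of general arithmetic expressions. *J. ACM* **1974**, *21*, 201–206.
14. Gilbert, E.N.; Moore, E.F. Variable-length binary encodings. *Bell Syst. Tech. J.* **1959**, *38*, 933–967.
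15. Kung, H.T. New algorithms and lower bounds for the parallel evaluation of certain rational expressions and recurrences. *J. ACM* **1976**, *23*, 252–261.
16. Nesterov, Y. *Introductory Lectures on Convex Optimization*; Kluwer: Boston, MA, USA, 2004.
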